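\documentclass[aps,prl,reprint,longbibliography]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\EC}{E_{\mathrm C}}
\newcommand{\GEF}{E_{\mathrm F}^{\mathrm G}}
\newcommand{\Wop}{\widehat W}
\newcommand{\tr}{{\mathsf T}}
\newcommand{\tOm}{\widetilde\Omega}

\begin{document}

\title{Bound Entanglement from Second Moments:\\
A Complete Gaussian Criterion and the Maximal Entanglement Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The quadrature covariance matrix of a state, measured if necessary after a local filter, bounds its entanglement cost from below. We determine how far this certificate reaches into bound entanglement. The key result is that one inequality, modeled on Euler's four-square identity and imposed on local linear combinations of quadratures, characterizes the separable bipartite Gaussian states of any finite number of modes. In particular, every entangled Gaussian state has, after local Gaussian unitaries, an entangled reduction to at most two modes per party. We deduce that the supremum of the entanglement cost over undistillable Gaussian states with $m$ modes on the smaller side is exactly $2\lfloor m/2\rfloor\times0.798\ldots$ ebits. For an arbitrary state, some local filter produces an entangled covariance matrix if and only if an explicit inequality involving three vectors per party fails. It never fails for states obtained by swapping two undistillable states. Together with the recent counterexample to the PPT-squared conjecture, this yields an entangled state whose covariance matrix remains separable after any local processing of any number of copies.
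\end{abstract}
\maketitle

\textit{Introduction.---}
Second moments of quadratures are the most accessible data of a continuous variable experiment, and they have recently acquired an exact operational meaning. Adesso proved that the entanglement cost $\EC$ of a two-mode Gaussian state $\rho_V$ with covariance matrix $V$ equals its Gaussian entanglement of formation $\GEF(V)$ \cite{Adesso2026,Wolf2004}, and that no state with the same $V$ costs less. Gao and Adesso extended both statements to any number of modes \cite{GaoAdesso2026}. Adesso also observed that one may filter before measuring. If a local operation on $\rho$ succeeds with probability $P_s$ and leaves the covariance matrix $V_s$, then
\begin{equation}
 \EC(\rho)\geq P_s\,\GEF(V_s).
 \label{eq:certificate}
\end{equation}
He showed that this bound detects every entangled member of a family of lossy photon-pair states. A filter can encode any system into bosonic modes, so Eq.~\eqref{eq:certificate} is a certificate for general bipartite states.

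This raises a question: \emph{how far does the certificate reach among states from which no entanglement can be distilled?} One would like to know which of these states it detects, and how large a cost it can assign to them. The second part asks for the largest entanglement cost of a bound entangled Gaussian state.

The available tools stop short of an answer. For one mode per party, Einstein--Podolsky--Rosen (EPR) variances, or positivity of the partial transpose (PPT), decide Gaussian separability \cite{Duan2000,Simon2000}. Werner and Wolf extended this to $1+n$ modes and found PPT entangled Gaussian states of $2+2$ modes \cite{WernerWolf2001}. A Gaussian state is undistillable exactly when it is PPT \cite{GDCZ2001}. Beyond PPT, separability is decided by an iterative algorithm \cite{GKLC2001} or by semidefinite programs \cite{HyllusEisert2006,LSA2018}, which do not say what form the witnesses take. The cost of one family of four-mode bound entangled states is known in closed form \cite{GaoAdesso2026}. Filters have been used to make states Gaussian \cite{Browne2003,CampbellEisert2012} and to improve particular entanglement tests \cite{Hertz2021}. We know of no characterization of the states on which Eq.~\eqref{eq:certificate} can succeed.

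In this Letter, we answer both parts of the question. We show that the EPR observables become a complete family of covariance witnesses once a single angle and a second mode per party are added. This gives the maximal cost of Gaussian bound entanglement for every number of modes, and an exact description of the states that Eq.~\eqref{eq:certificate} detects. It also exposes entangled states that the certificate misses on any number of copies.

\textit{Main results.---}
Let Alice and Bob hold $m_A$ and $m_B$ modes, with quadratures $R=(x_1,p_1,x_2,\ldots)^\tr$ obeying $[R_j,R_k]=i\Omega_{jk}$. We write $\Omega=\Omega_A\oplus\Omega_B$ and $\tOm=\Omega_A\oplus(-\Omega_B)$. The covariance matrix is $V_{jk}=\langle\{R_j-\langle R_j\rangle,R_k-\langle R_k\rangle\}\rangle$, so that the vacuum has $V=I$; this is twice the matrix of Ref.~\cite{Adesso2026}. The uncertainty principle reads $V+i\Omega\geq0$, and the PPT condition reads $V+i\tOm\geq0$. We call $V$ separable or entangled according to whether $\rho_V$ is.

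For operators $A_1,A_2$ of Alice, operators $B_1,B_2$ of Bob, and $0\leq\theta\leq\pi/2$, define
\begin{align}
 \Wop_\theta={}&A_1^\dagger A_1+A_2^\dagger A_2+B_1^\dagger B_1+B_2^\dagger B_2\nonumber\\
 &-\cos\theta\,(A_1^\dagger B_1+A_2^\dagger B_2+\mathrm{h.c.})\nonumber\\
 &-\sin\theta\,(A_1B_2-A_2B_1+\mathrm{h.c.}).
 \label{eq:W}
\end{align}
The generalized EPR observable of Ref.~\cite{Adesso2026} is $1+\Wop_{\pi/2}$ with $A_1=ta$, $B_2=b$ and $A_2=B_1=0$. Separable states have $\langle\Wop_\theta\rangle\geq0$. Optimizing over $\theta$, phases and scales turns this into the \emph{four-square inequality}
\begin{multline}
 \bigl|\langle A_1^\dagger B_1+A_2^\dagger B_2\rangle\bigr|^2
 +\bigl|\langle A_1B_2-A_2B_1\rangle\bigr|^2\\
 \leq\langle A_1^\dagger A_1+A_2^\dagger A_2\rangle
 \langle B_1^\dagger B_1+B_2^\dagger B_2\rangle .
 \label{eq:foursquare}
\end{multline}
For complex numbers in place of operators, equality holds. This is Euler's four-square identity, which also underlies the Breuer--Hall criterion in dimension four \cite{Breuer2006,Hall2006}. For $A_2=B_1=0$, Eq.~\eqref{eq:foursquare} is an inequality of Hillery and Zubairy \cite{HilleryZubairy2006}. In a PPT state, each of the two terms on the left is bounded by the right-hand side. Separability requires the same of their sum.

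Our first result is that second moments impose no further condition.

\textit{Theorem 1.---}
For a bipartite covariance matrix $V$ of finitely many modes, the following are equivalent.

(i) $V$ is separable.

(ii) Equation~\eqref{eq:foursquare} holds whenever $A_i$ and $B_i$ are complex linear combinations of the centered local quadratures.

(iii) For all $0\leq\theta\leq\pi/2$,
\begin{equation}
 M_\theta(V)=
 \begin{pmatrix}
 V+i\cos\theta\,\Omega&i\sin\theta\,\tOm\\
 i\sin\theta\,\tOm&V-i\cos\theta\,\Omega
 \end{pmatrix}\geq0 .
 \label{eq:Mtheta}
\end{equation}
Moreover, if $V$ is entangled, then after local Gaussian unitaries it has an entangled reduction to at most two modes per party.

Equation~\eqref{eq:Mtheta} is the uncertainty principle at $\theta=0$ and the PPT condition at $\theta=\pi/2$. A Gaussian state is therefore bound entangled precisely when positivity holds at both ends of this interval and fails in between. The last statement shows that the size of the Werner--Wolf examples is the general one: all Gaussian bound entanglement can be seen in $2+2$ modes.

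\textit{Proof strategy.---}
An entangled $V$ is separated from the separable set by a positive quadratic form. In suitable local frames, the witness is the normally ordered version of that form. We write the form as the squared distance between two complex vectors, one linear in Alice's amplitudes and one in Bob's, after a real rotation of the latter. A real rotation of a complex space is algebraically a \emph{fermionic} Bogoliubov transformation. By the theorem of Bloch and Messiah \cite{BlochMessiah1962}, it splits into blocks of size at most two. The witness is then a sum of observables \eqref{eq:W}, and one of them must have negative expectation. All proofs are given in full in the Supplemental Material (SM) below.

\textit{Cost of Gaussian bound entanglement.---}
Let $g(y)=(y+1)\ln(y+1)-y\ln y$, and put
\begin{equation}
 n_*=\frac{\sqrt2-1}{2},\qquad
 g(n_*)=0.5533\ldots\ \text{nats},
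 \label{eq:nstar}
\end{equation}
which is $0.7982\ldots$ ebits.

\textit{Theorem 2.---}
Let $m=\min\{m_A,m_B\}$. Over all PPT Gaussian states of $m_A+m_B$ modes,
\begin{equation}
 \sup\EC(\rho_V)=2\Bigl\lfloor\frac m2\Bigr\rfloor g(n_*).
 \label{eq:maxcost}
\end{equation}

No energy constraint is imposed in Eq.~\eqref{eq:maxcost}. The upper bound takes three steps. First, since $\cos\theta+\sin\theta\leq\sqrt2$, Eq.~\eqref{eq:Mtheta} shows that $\sqrt2\,V$ is separable whenever $V$ is PPT. Second, a matrix interpolation converts this into a preparation: in suitable local frames, $\rho_V$ is a mixture of displaced copies of a pure Gaussian state with mean photon number at most $n_*$ in every mode. Third, a party with an odd number of modes can prepare one of them with classical correlations alone. The reason is that an antisymmetric form in odd dimension is degenerate. For $m=1$, this last step is the theorem of Werner and Wolf.

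The supremum is approached by products of the four-mode states
\begin{equation}
 V_\varphi=\frac{1}{\cos\varphi-\sin\varphi}
 \begin{pmatrix}
 I&\sin\varphi\,(I-K)\\
 \sin\varphi\,(I+K)&I
 \end{pmatrix}
 \label{eq:family}
\end{equation}
as $\varphi\uparrow\pi/4$. Here $K=\left(\begin{smallmatrix}0&Z\\-Z&0\end{smallmatrix}\right)$ and $Z=\operatorname{diag}(1,-1)$. The lower bound on their cost uses the identity $\EC=\GEF$ and the additivity proved in Ref.~\cite{GaoAdesso2026}.

Two consequences follow. A Gaussian state that costs more than the value \eqref{eq:maxcost} is distillable. Furthermore, the cost of a Gaussian channel is the supremum of the costs of its outputs on two-mode squeezed probes (Theorem~4 of Ref.~\cite{GaoAdesso2026}). Hence Eq.~\eqref{eq:maxcost} also bounds the cost of every PPT Gaussian channel, with $m$ the smaller of its numbers of input and output modes.

\textit{Non-Gaussian states and local filtering.---}
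Now let $\rho$ be any state on two separable Hilbert spaces. By \emph{local processing} we mean a trace-nonincreasing map
\begin{equation}
 \rho\mapsto\textstyle\sum_r(F_r\otimes G_r)\rho(F_r\otimes G_r)^\dagger,
 \label{eq:processing}
\end{equation}
followed by normalization. The sum may be an integral, so this includes local operations and classical communication with postselection. We call $\rho$ \emph{certifiable} if local processing can turn it into a finite-energy state of finitely many modes with an entangled covariance matrix. This is exactly the condition for the right-hand side of Eq.~\eqref{eq:certificate} to be positive. Recall that $\rho$ is \emph{one-copy distillable} if its partial transpose is negative on a vector of Schmidt rank two, and \emph{undistillable} if no tensor power of $\rho$ has this property \cite{HHH1998}.

Given vectors $x_0,x_1,x_2$ of Alice and $y_0,y_1,y_2$ of Bob, not necessarily normalized or independent, write $\rho_{ij,kl}=\langle x_i,y_j|\rho|x_k,y_l\rangle$.

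\textit{Theorem 3.---}
(a) A state $\rho$ is certifiable if and only if, for some choice of the six vectors,
\begin{multline}
 |\rho_{01,10}+\rho_{02,20}|^2+|\rho_{12,00}-\rho_{21,00}|^2\\
 >(\rho_{10,10}+\rho_{20,20})(\rho_{01,01}+\rho_{02,02}).
 \label{eq:vectors}
\end{multline}
In that case, one product filter with two output modes and at most one photon per party suffices.

(b) The following are equivalent: $\rho$ is certifiable with a single output mode on at least one side; local processing of $\rho$ can produce a non-PPT covariance matrix; $\rho$ is one-copy distillable.

(c) Some tensor power of $\rho$ is certifiable if and only if local processing of tensor powers of $\rho$ can approximate some entangled Gaussian state arbitrarily well in trace norm.

The filter in (a) is explicit. Alice applies a multiple of
\begin{equation}
 F=|00\rangle\langle x_0|+\epsilon|10\rangle\langle x_1|+\epsilon|01\rangle\langle x_2|
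 \label{eq:filter}
\end{equation}
with small $\epsilon$, and Bob does likewise. This is an encoding followed by the noiseless attenuation used in Refs.~\cite{Adesso2026,Hertz2021}.

Part (b) settles the reach of the original two-mode certificate. It detects all one-copy distillable states and no others. Since every entangled two-qubit state is one-copy distillable, this explains its success on the photon-pair family of Ref.~\cite{Adesso2026}. A second output mode per party gives access to bound entanglement, and further modes detect no additional states. By (b) and Theorem~2, the value certified for an undistillable state, Gaussian or not, is at most $2\lfloor m/2\rfloor g(n_*)P_s$, where $m$ counts the output modes on the smaller side.

\textit{Entanglement that stays hidden.---}
It remains to ask whether collective filters on many copies can reveal every entangled state. To rule this out, we need a class of states that is closed under tensor products and never satisfies Eq.~\eqref{eq:vectors}. Entanglement swapping provides one.

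\textit{Theorem 4.---}
Let $\rho$ on $AC$ and $\sigma$ on $C'B$ be states, neither of which is one-copy distillable. Let
\begin{equation}
 \tau_{AB}\propto\Tr_{CC'}[\Pi\,(\rho\otimes\sigma)]
 \label{eq:swap}
\end{equation}
be the state left by a measurement outcome $0\leq\Pi\leq I$ on $CC'$. Then $\tau$ is not certifiable. If $\rho$ and $\sigma$ are undistillable, no tensor power of $\tau$ is certifiable.

Christandl, M\"uller-Hermes and Wolf proved that the composition of two PPT \emph{Gaussian} channels breaks entanglement \cite{CMW2019}. Theorem~4 shows that the output covariance matrix remains separable when the two links and the middle station are not Gaussian.

The output \emph{state} need not be separable. Reference~\cite{OpenAI2026} disproves the PPT-squared conjecture by constructing two PPT maps on $10\times10$ matrices whose composition has an entangled Choi state; see also Ref.~\cite{DBH2026}. Those works concern secret key, and we use only the existence of the example. Its Choi state has the form \eqref{eq:swap} with PPT links. Theorems~3 and 4 therefore give an entangled state on $\mathbb C^{10}\otimes\mathbb C^{10}$ for which the right-hand side of Eq.~\eqref{eq:certificate} vanishes for all filters and all numbers of copies. No entangled Gaussian state, not even a bound entangled one, can be extracted from it.

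\textit{Conclusion and Outlook.---}
The four-square inequality accounts for all bipartite entanglement that quadrature covariance matrices can detect. It reduces Gaussian separability to a one-parameter eigenvalue test, and it fixes the largest cost of an undistillable Gaussian state. It also places the states that can be converted into Gaussian entanglement strictly between the distillable and the entangled ones.

Some questions remain. Criterion \eqref{eq:vectors} involves a search over vectors, and its many-copy version involves an unbounded number of copies. We also do not determine the best value of Eq.~\eqref{eq:certificate} for a given non-Gaussian state. Finally, the block decomposition behind Theorem~1 is specific to two parties, and we do not know whether full separability of several parties can be tested on a bounded number of modes.

\begin{thebibliography}{99}
\bibitem{Adesso2026} G. Adesso, Optimality of Gaussian entanglement of formation, arXiv:2608.01909.
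\bibitem{Wolf2004} M. M. Wolf, G. Giedke, O. Kr\"uger, R. F. Werner, and J. I. Cirac, Phys. Rev. A \textbf{69}, 052320 (2004).
\bibitem{GaoAdesso2026} Y. Gao and G. Adesso, Entanglement cost and classical capacity of multimode Gaussian states and channels, arXiv:2611.22915.
\bibitem{Duan2000} L.-M. Duan, G. Giedke, J. I. Cirac, and P. Zoller, Phys. Rev. Lett. \textbf{84}, 2722 (2000).
\bibitem{Simon2000} R. Simon, Phys. Rev. Lett. \textbf{84}, 2726 (2000).
\bibitem{WernerWolf2001} R. F. Werner and M. M. Wolf, Phys. Rev. Lett. \textbf{86}, 3658 (2001).
\bibitem{GDCZ2001} G. Giedke, L.-M. Duan, J. I. Cirac, and P. Zoller, Quantum Inf. Comput. \textbf{1}(3), 79 (2001).
\bibitem{GKLC2001} G. Giedke, B. Kraus, M. Lewenstein, and J. I. Cirac, Phys. Rev. Lett. \textbf{87}, 167904 (2001).
\bibitem{HyllusEisert2006} P. Hyllus and J. Eisert, New J. Phys. \textbf{8}, 51 (2006).
\bibitem{LSA2018} L. Lami, A. Serafini, and G. Adesso, New J. Phys. \textbf{20}, 023030 (2018).
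\bibitem{Browne2003} D. E. Browne, J. Eisert, S. Scheel, and M. B. Plenio, Phys. Rev. A \textbf{67}, 062320 (2003).
\bibitem{CampbellEisert2012} E. T. Campbell and J. Eisert, Phys. Rev. Lett. \textbf{108}, 020501 (2012).
\bibitem{Hertz2021} A. Hertz, M. Arnhem, A. Asadian, and N. J. Cerf, arXiv:2104.07510.
\bibitem{Breuer2006} H.-P. Breuer, Phys. Rev. Lett. \textbf{97}, 080501 (2006).
\bibitem{Hall2006} W. Hall, J. Phys. A \textbf{39}, 14119 (2006).
\bibitem{HilleryZubairy2006} M. Hillery and M. S. Zubairy, Phys. Rev. Lett. \textbf{96}, 050503 (2006).
\bibitem{BlochMessiah1962} C. Bloch and A. Messiah, Nucl. Phys. \textbf{39}, 95 (1962).
\bibitem{HHH1998} M. Horodecki, P. Horodecki, and R. Horodecki, Phys. Rev. Lett. \textbf{80}, 5239 (1998).
\bibitem{CMW2019} M. Christandl, A. M\"uller-Hermes, and M. M. Wolf, Ann. Henri Poincar\'e \textbf{20}, 2295 (2019).
\bibitem{OpenAI2026} OpenAI, Entanglement with zero distillable secret key in local dimension ten, preprint (2026), \url{github.com/openai/math}.
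\bibitem{DBH2026} S. Das, S. B\"auml, and K. Horodecki, The composition of any two PPT channels is key breaking, arXiv:2612.02372.
\bibitem{Youla1961} D. C. Youla, Can. J. Math. \textbf{13}, 694 (1961).
\bibitem{AndersonDuffin1969} W. N. Anderson and R. J. Duffin, J. Math. Anal. Appl. \textbf{26}, 576 (1969).
\bibitem{LHAW2017} L. Lami, C. Hirche, G. Adesso, and A. Winter, IEEE Trans. Inf. Theory \textbf{63}, 7553 (2017).
\bibitem{CushenHudson1971} C. D. Cushen and R. L. Hudson, J. Appl. Probab. \textbf{8}, 454 (1971).
\bibitem{BDLR2021} S. Becker, N. Datta, L. Lami, and C. Rouz\'e, Commun. Math. Phys. \textbf{383}, 223 (2021).
\bibitem{WGC2006} M. M. Wolf, G. Giedke, and J. I. Cirac, Phys. Rev. Lett. \textbf{96}, 080502 (2006).
\end{thebibliography}

\onecolumngrid
\clearpage

\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{secnumdepth}{1}
\renewcommand{\thesection}{S\arabic{section}}
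\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S.\arabic{equation}}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}
{\large\bfseries Supplemental Material}
\end{center}

\section{Preliminaries}
\label{S:prelim}

\subsection{Results used}
For a real matrix $X>0$ on phase space, put $X^\star=\Omega X^{-1}\Omega^\tr$. This is an order-reversing involution. We use the following standard consequences of Williamson's theorem. The matrix $X$ is a covariance matrix iff $X\geq X^\star$, and a pure one iff $X=X^\star$. Every covariance matrix dominates a pure one, and every pure one is symplectically congruent to $I$. If $\nu_j$ are the symplectic eigenvalues of $X>0$, then $\Tr X\geq2\sum_j\nu_j$, and $X^{-1}$ has symplectic eigenvalues $1/\nu_j$. A Gaussian state has entropy $\sum_jg((\nu_j-1)/2)$.

Werner and Wolf \cite{WernerWolf2001} proved that $V$ is separable iff
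\begin{equation}
 V\geq\gamma_A\oplus\gamma_B
 \label{S:WW}
\end{equation}
for some local covariance matrices $\gamma_A,\gamma_B$. Gao and Adesso (Theorem~1 of Ref.~\cite{GaoAdesso2026}) proved that
\begin{equation}
 \EC(\rho_V)=\GEF(V)=\min\{S(\rho_{\gamma_A}):\gamma\leq V,\ \gamma\text{ pure}\},
 \label{S:GA}
\end{equation}
where $\gamma_A$ is Alice's block of $\gamma$, and that this quantity is additive on tensor products of Gaussian states. Since the minimum is attained, it vanishes exactly when $V$ is separable.

\subsection{Linear form of the four-square inequality}
Replacing the operators in Eq.~\eqref{eq:W} by complex numbers $\alpha_i,\beta_i$ gives the real quadratic form
\begin{equation}
 w_\theta(\alpha,\beta)
 =|\alpha_1-\cos\theta\,\beta_1-\sin\theta\,\bar\beta_2|^2
 +|\alpha_2-\cos\theta\,\beta_2+\sin\theta\,\bar\beta_1|^2\geq0 .
 \label{S:w}
\end{equation}
Subtracting the means from the four operators lowers $\langle\Wop_\theta\rangle$ by exactly $w_\theta(\langle A\rangle,\langle B\rangle)$. In a product state the centered cross terms vanish, so $\langle\Wop_\theta\rangle\geq0$. By linearity, the same holds for separable states.

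Let $c$ and $d$ be the two expectations on the left of Eq.~\eqref{eq:foursquare}, and let $n_A,n_B$ be the factors on its right. The substitution $A_i\to\lambda A_i$, $B_i\to\mu B_i$, with $\lambda,\mu\in\mathbb C$, turns $\langle\Wop_\theta\rangle$ into
\begin{equation}
 |\lambda|^2n_A+|\mu|^2n_B-2\Rea\bigl[\bar\lambda\mu\,c\cos\theta+\lambda\mu\,d\sin\theta\bigr].
 \label{S:scaling}
\end{equation}
The phases of $\bar\lambda\mu$ and $\lambda\mu$ can be chosen independently. Hence this expression is nonnegative for all $\lambda,\mu,\theta$ iff $|c|^2+|d|^2\leq n_An_B$.

\section{Proof of Theorem~1}

\subsection{The matrix form}
Put $\sigma_\pm=\cos\theta\,\sigma_z\pm\sin\theta\,\sigma_x$, where $\sigma_x,\sigma_z$ are Pauli matrices. Then
\begin{equation}
 M_\theta(V)=I_2\otimes V+i\bigl[(\sigma_+\otimes\Omega_A)\oplus(\sigma_-\otimes\Omega_B)\bigr].
 \label{S:M}
\end{equation}
Both $\sigma_\pm$ have eigenvalues $\pm1$, and every covariance matrix obeys $\gamma\pm i\Omega\geq0$. Thus Eq.~\eqref{S:WW} gives (i)$\Rightarrow$(iii).

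Let $r(t)$ be the planar rotation by the angle $t$, so that $\sigma_\pm=r(\pm\theta/2)\,\sigma_z\,r(\pm\theta/2)^\tr$. Write a general complex vector $\zeta$ with Alice's part $[r(\theta/2)\otimes I](u_1,u_2)$ and Bob's part $[r(-\theta/2)\otimes I](v_1,v_2)$. Put $P_j=u_j^\tr R_A$ and $Q_j=v_j^\tr R_B$, with centered quadratures. From $\langle RR^\tr\rangle=(V+i\Omega)/2$ we obtain
\begin{align}
 \tfrac12\zeta^\dagger M_\theta(V)\zeta={}&
 \langle P_1^\dagger P_1+P_2P_2^\dagger+Q_1^\dagger Q_1+Q_2Q_2^\dagger\rangle\nonumber\\
 &+2\Rea\bigl[\cos\theta\,\langle P_1^\dagger Q_1+P_2^\dagger Q_2\rangle
 +\sin\theta\,\langle P_1^\dagger Q_2-P_2^\dagger Q_1\rangle\bigr].
\end{align}
This is $\langle\Wop_\theta\rangle$ for $A_1=P_1$, $A_2=P_2^\dagger$, $B_1=-Q_1$ and $B_2=-Q_2^\dagger$. These four operators range over all local linear combinations of centered quadratures. With Eq.~\eqref{S:scaling}, this proves (ii)$\Leftrightarrow$(iii).

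\subsection{Normal form of a real rotation}
The next lemma is the Bloch--Messiah theorem \cite{BlochMessiah1962}. We include its short proof.

\begin{lemma}\label{lem:BM}
Let $O$ be a real-linear isometry of $\mathbb C^n$. There are unitaries $U,U'$ such that $UOU'$ is a direct sum of blocks $z\mapsto z$, $z\mapsto\bar z$, and
\begin{equation}
 (z_1,z_2)\mapsto(\cos\theta\,z_1+\sin\theta\,\bar z_2,\ \cos\theta\,z_2-\sin\theta\,\bar z_1),
 \qquad0<\theta<\pi/2.
 \label{S:block}
\end{equation}
\end{lemma}

\begin{proof}
Write $Oz=uz+v\bar z$. By the singular value decomposition, we may take $u\geq0$ diagonal. Since $O$ and its real transpose are isometries, $uv$ is antisymmetric and $v^\dagger v=vv^\dagger=I-u^2$. In particular $v$ commutes with $u^2$, and hence with $u$. Consider an eigenspace of $u$ with eigenvalue $\cos\theta$. If $\theta=0$, then $v=0$ on it. If $\theta=\pi/2$, then $v$ is unitary on it and can be absorbed into $U$. Otherwise $v/\sin\theta$ is unitary and antisymmetric. A unitary congruence \cite{Youla1961} then brings it to a direct sum of blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. This congruence is implemented by $O\mapsto UOU^\dagger$, which leaves $u$ unchanged.
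\end{proof}

\subsection{Completeness of the witnesses}
We prove (ii)$\Rightarrow$(i) together with the reduction to two modes per party. Let $V$ be entangled and take $\rho_V$ centered. The set $\mathcal S$ of matrices satisfying Eq.~\eqref{S:WW} is closed and convex. Hence there is a real symmetric $H$ with
\begin{equation}
 \Tr HV<\inf_{V'\in\mathcal S}\Tr HV'.
 \label{S:separation}
\end{equation}
Because $\mathcal S$ is stable under the addition of positive matrices, $H\geq0$. Adding a small multiple of $I$ preserves Eq.~\eqref{S:separation}, so we take $H>0$. Local symplectic transformations preserve $\mathcal S$ and condition (ii). We may therefore assume that the two diagonal blocks of $H$ are in Williamson form. Since $I\in\mathcal S$,
\begin{equation}
 \langle\,{:}R^\tr HR{:}\,\rangle=\tfrac12\Tr H(V-I)<0,
 \label{S:negative}
\end{equation}
where the colons denote normal ordering.

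Regard $R^\tr HR$ as a real quadratic form $h(\alpha,\beta)$ in the complex amplitudes $\alpha\in\mathbb C^{m_A}$ and $\beta\in\mathbb C^{m_B}$. It makes phase space a Euclidean space $E$ of real dimension $2n$, where $n=m_A+m_B$. The Williamson form of the diagonal blocks gives injective \emph{complex-linear} maps $L_A,L_B$ into $\mathbb C^n$ with $h(\alpha,0)=|L_A\alpha|^2$ and $h(0,\beta)=|L_B\beta|^2$. Extend the maps $(\alpha,0)\mapsto L_A\alpha$ and $(0,\beta)\mapsto-L_B\beta$ to real isometries $U_A,U_B:E\to\mathbb C^n$. With $O=U_AU_B^{-1}$,
\begin{equation}
 h(\alpha,\beta)=|U_A(\alpha,\beta)|^2=|L_A\alpha-OL_B\beta|^2 .
\end{equation}

Apply Lemma~\ref{lem:BM} to $O$ and absorb the two unitaries into $L_A$ and $L_B$. Then $h$ is a sum of forms \eqref{S:w}, each evaluated on two complex-linear functions of $\alpha$ and two of $\beta$. The blocks of size one are included, as the cases $\theta=0$ and $\theta=\pi/2$ with two arguments set to zero. After normal ordering, ${:}R^\tr HR{:}$ is a sum of observables $\Wop_\theta$ whose $A_i$ and $B_i$ are linear combinations of annihilation operators. By Eq.~\eqref{S:negative}, one of them has negative expectation. Thus (ii) fails.

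Finally, passive local unitaries move the span of these $A_1,A_2$ into at most two modes of Alice, and the span of $B_1,B_2$ into at most two modes of Bob. The reduced state of those modes has $\langle\Wop_\theta\rangle<0$ and is entangled. This proves Theorem~1.

\section{Proof of Theorem~2}

\subsection{A weakly squeezed preparation}

\begin{lemma}\label{lem:seed}
Let $V$ be a PPT covariance matrix. After local symplectic transformations, there is a pure $\gamma\leq V$ whose centered Gaussian state has mean photon number at most $n_*$ in every mode.
\end{lemma}

\begin{proof}
We have
\begin{equation}
 M_\theta(\sqrt2\,V)=\cos\theta\,M_0(V)+\sin\theta\,M_{\pi/2}(V)
 +(\sqrt2-\cos\theta-\sin\theta)\,I_2\otimes V\geq0 .
\end{equation}
By Theorem~1, $\sqrt2\,V$ is separable. By Eq.~\eqref{S:WW}, we can choose local frames in which $V\geq I/\sqrt2$. Then $Y=V^\star$ satisfies $Y\leq V$ and $0<Y\leq\sqrt2\,I$.

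Let $\kappa=\sqrt2+1$, so that $\kappa^{-1}=\sqrt2-1$ and $\kappa-\kappa^{-1}=2$. We first construct a real symmetric $X$ with
\begin{equation}
 Y\leq X\leq V,\qquad\kappa^{-1}I\leq X\leq\kappa I .
 \label{S:interp}
\end{equation}
Take $X-Y$ to be the parallel sum \cite{AndersonDuffin1969} of the positive matrices $V-Y$ and $\kappa I-Y$:
\begin{align}
 x^\tr Xx&=x^\tr Yx+\min_{y+z=x}\bigl[z^\tr(V-Y)z+y^\tr(\kappa I-Y)y\bigr]\nonumber\\
 &=\min_{y+z=x}\bigl[z^\tr Vz+2z^\tr Yy+\kappa|y|^2\bigr].
\end{align}
The first line gives $X\geq Y$. The choices $y=0$ and $z=0$ give $X\leq V$ and $X\leq\kappa I$. For the remaining bound, subtract $\kappa^{-1}|y+z|^2$ from the last bracket. The result is
\begin{equation}
 z^\tr(V-\kappa^{-1}I)z+2z^\tr(Y-\kappa^{-1}I)y+2|y|^2\geq z^\tr[V-p(Y)]z,
\end{equation}
where $p(t)=\kappa^{-1}+\frac12(t-\kappa^{-1})^2$. This convex function has $p(0)=\frac12$ and $p(\sqrt2)=\sqrt2-\frac12$. Bounding it by its chord on $[0,\sqrt2]$ gives
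\begin{equation}
 p(Y)\leq\tfrac12I+\bigl(1-\tfrac1{\sqrt2}\bigr)Y
 \leq\tfrac1{\sqrt2}V+\bigl(1-\tfrac1{\sqrt2}\bigr)V=V .
\end{equation}
This proves Eq.~\eqref{S:interp}.

To obtain a pure matrix, we take the geometric mean $\gamma=X\#X^\star$, as in Ref.~\cite{LHAW2017}. The geometric mean is symmetric and monotone, and it commutes with inversion and with congruences. Hence $\gamma^\star=\gamma$. Since $X^\star\leq Y^\star=V$, we have $\gamma\leq V$. Both $X$ and $X^\star$ lie between $\kappa^{-1}I$ and $\kappa I$, and so does $\gamma$. Therefore $\gamma+\gamma^{-1}\leq(\kappa+\kappa^{-1})I=2\sqrt2\,I$. For any mode with quadratures $x,p$, purity gives $\gamma_{pp}=(\gamma^{-1})_{xx}$. Its mean photon number is thus $\frac14(\gamma+\gamma^{-1})_{xx}-\frac12\leq n_*$.
\end{proof}

A mode with mean photon number at most $n_*$ has entropy at most $g(n_*)$. Subadditivity of the entropy and Eq.~\eqref{S:GA} give, for every PPT $V$,
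\begin{equation}
 \EC(\rho_V)\leq\min\{m_A,m_B\}\,g(n_*).
 \label{S:evenbound}
\end{equation}

\subsection{Removing an odd mode}

\begin{lemma}\label{lem:odd}
Let $V$ be a PPT covariance matrix with $m_A$ odd. After a symplectic transformation on Alice's side, $V\geq I_2\oplus V'$, where $I_2$ refers to one mode of Alice and $V'$ is a PPT covariance matrix of all the other modes.
\end{lemma}

\begin{proof}
Put $\omega=i\Omega_A$. By hypothesis $V+0\oplus i\Omega_B\geq(\pm\omega)\oplus0$ for both signs, so the left-hand side is positive. Let $N$ be its Schur complement on Alice's side, obtained by minimizing the Hermitian form over Bob's component. Then
\begin{equation}
 V+0\oplus i\Omega_B\geq N\oplus0,\qquad N\geq\pm\omega .
 \label{S:N}
\end{equation}
Since $\omega$ is invertible, $N>0$. Diagonalize the Hermitian forms $N$ and $\omega$ simultaneously. This gives $\mathbb C^{2m_A}=E_+\oplus E_-$, where the two subspaces are orthogonal for both forms and $\pm\omega>0$ on $E_\pm$. Each has dimension $m_A$, and $E_-$ is the full $\omega$-orthogonal complement of $E_+$.

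The bilinear form $u^\tr\Omega_Av$ is antisymmetric, and $E_+$ has odd dimension. Hence some nonzero $u\in E_+$ satisfies $u^\tr\Omega_Av=0$ for all $v\in E_+$. This says that $\bar u\in E_-$. Normalize $u^\dagger\omega u=1$, so that $\bar u^\dagger\omega\bar u=-1$. The real and imaginary parts of $u$ span a symplectic plane. We choose a real symplectic basis in which this plane is the first mode and $u=(1,-i)^\tr/\sqrt2$.

Any vector can be written as $v=su+t\bar u+v'$, with $v'$ supported on Alice's other modes. Split $v'=v_++v_-$ along $E_\pm$. Since $v'$ is $\omega$-orthogonal to $u$ and $\bar u$, so are $v_+$ and $v_-$. Using $N\geq\pm\omega$ on $E_\pm$, we find
\begin{equation}
 v^\dagger Nv\geq|s|^2+|t|^2+v_+^\dagger\omega v_+-v_-^\dagger\omega v_-
 \geq|s|^2+|t|^2+|v'^\dagger\omega v'| .
\end{equation}
Thus $N\geq I_2\oplus(\pm i\Omega_A')$, where $\Omega_A'$ is the symplectic form of the other modes. Let $D$ be the projector onto the first mode. Equation~\eqref{S:N} now gives
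\begin{equation}
 V-D+0\oplus(\pm i\Omega_A')\oplus i\Omega_B\geq0 .
\end{equation}
Taking real parts shows that $V-D\geq0$. Let $V'$ be the real Schur complement of $V-D$ obtained by minimizing over the first mode. Then $V-D\geq0\oplus V'$. The imaginary terms do not involve that mode, so $V'+i[(\pm\Omega_A')\oplus\Omega_B]\geq0$, as required.
\end{proof}

By Eq.~\eqref{S:GA}, Lemma~\ref{lem:odd} implies $\EC(\rho_V)\leq\EC(\rho_{V'})$. If $m$ is odd, apply it to the smaller party and then use Eq.~\eqref{S:evenbound}. This proves the upper bound in Theorem~2. For $m=1$, the lemma says that every PPT covariance matrix is separable.

\subsection{Sharpness}
Let $\Omega_2$ be the two-mode symplectic form. The matrix $K$ of Eq.~\eqref{eq:family} obeys $K^\tr=-K$, $K^2=-I$ and $K\Omega_2=-\Omega_2K$. The rotations $O_t=e^{tK}$ therefore satisfy $O_s\Omega_2O_t^\tr=O_{s+t}\Omega_2$. For $0<\varphi<\pi/4$ and two independent two-mode quadrature vectors $e$ and $f$, set
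\begin{equation}
 R_A=\frac{O_{-\varphi/2}f+O_{\varphi/2}e}{\sqrt{2\cos\varphi}},\qquad
 R_B=\frac{O_{\varphi/2}f-O_{-\varphi/2}e}{\sqrt{2\cos\varphi}} .
 \label{S:ef}
\end{equation}
Since $O_\varphi+O_{-\varphi}=2\cos\varphi\,I$, this transformation is symplectic. Put $e$ in the vacuum and $f$ in the thermal state of covariance $\mu I$, with $\mu=(1+\tan\varphi)/(1-\tan\varphi)$. The resulting diagonal blocks are $(\mu+1)I/(2\cos\varphi)$, and the upper off-diagonal block is $(\mu O_{-\varphi}-O_\varphi)/(2\cos\varphi)$. This is the matrix $V_\varphi$ of Eq.~\eqref{eq:family}, which is therefore a covariance matrix.

To see that $V_\varphi$ is PPT, write its diagonal blocks as $aI$ and its upper off-diagonal block as $bO_{-\pi/4}$. Conjugation by $I\oplus O_{-\pi/4}$ turns $V_\varphi+i[\Omega_2\oplus(\pm\Omega_2)]$ into
\begin{equation}
 \begin{pmatrix}aI+i\Omega_2&bI\\bI&aI\mp iK\Omega_2\end{pmatrix}.
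\end{equation}
Conjugation by $\Omega_2\oplus\Omega_2$ exchanges the two signs. The PPT condition thus follows from the uncertainty principle.

Now let $\gamma\leq V_\varphi$ be pure, and work in the coordinates $(e,f)$. The $e$ block of $\gamma$ is a covariance matrix below $I$, so it equals $I$. Positivity of $V_\varphi-\gamma$ then forces the off-diagonal block to vanish. Hence $\gamma=I\oplus\Gamma$ with $\Gamma$ pure, and Eq.~\eqref{S:ef} gives
\begin{equation}
 \gamma_A=\frac{O_{-\varphi/2}(I+\Gamma)O_{\varphi/2}}{2\cos\varphi}.
\end{equation}
The matrices $\Gamma$ and $\Gamma^{-1}$ have the same spectrum, and $(I+\Gamma)^{-1}+(I+\Gamma^{-1})^{-1}=I$. So $\Tr(I+\Gamma)^{-1}=2$ and $\Tr\gamma_A^{-1}=4\cos\varphi$. The inverse symplectic eigenvalues $z_1,z_2\in(0,1]$ of $\gamma_A$ therefore satisfy $z_1+z_2\leq2\cos\varphi$.

The entanglement of $\gamma$ is $s(z_1)+s(z_2)$, where
\begin{equation}
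 s(z)=g\Bigl(\frac{1-z}{2z}\Bigr)=1-\ln(2z)-\Sigma(z),\qquad
 \Sigma(z)=\sum_{k\geq1}\frac{z^{2k}}{2k(2k+1)} .
\end{equation}
The function $s$ is continuous and decreasing on $(0,1]$, and it diverges at $0$. By Eq.~\eqref{S:GA} and compactness, $\liminf_{\varphi\uparrow\pi/4}\EC(\rho_{V_\varphi})$ is at least the minimum of $s(z_1)+s(z_2)$ under $z_1+z_2=\sqrt2$. On that line, write $z_{1,2}=(1\pm x)/\sqrt2$ with $0\leq x\leq x_0=\sqrt2-1$. Since $s(1/\sqrt2)=g(n_*)$,
\begin{equation}
 s(z_1)+s(z_2)-2g(n_*)=-\ln(1-x^2)-\Delta(x),\qquad
 \Delta(x)=\Sigma(z_1)+\Sigma(z_2)-2\Sigma(1/\sqrt2).
\end{equation}
The function $\Delta$ is a power series in $x^2$ with nonnegative coefficients and no constant term. Hence $\Delta(x)/x^2$ is nondecreasing. At $x=x_0$ we have $z_1=1$ and $z_2=x_0$, and
\begin{equation}
 \Sigma(1)=1-\ln2<0.307,\qquad
 \Sigma(x_0)\leq\frac{x_0^2}{6(1-x_0^2)}<0.035,\qquad
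 \Sigma(1/\sqrt2)>\tfrac1{12}+\tfrac1{80}>0.095 .
\end{equation}
So $\Delta(x_0)<0.152<x_0^2$, and $\Delta(x)\leq x^2\leq-\ln(1-x^2)$ on the whole interval. Together with Eq.~\eqref{S:evenbound}, this gives $\EC(\rho_{V_\varphi})\to2g(n_*)$. Take $\lfloor m/2\rfloor$ copies of $\rho_{V_\varphi}$ and put the remaining modes in the vacuum. Additivity of Eq.~\eqref{S:GA} completes the proof of Theorem~2.

\section{Proof of Theorem~3}

For triples of vectors $x=(x_0,x_1,x_2)$ and $y=(y_0,y_1,y_2)$, define
\begin{equation}
 \ell_\theta(\rho;x,y)=\sum_{i=1}^2(\rho_{i0,i0}+\rho_{0i,0i})
 -2\Rea\bigl[\cos\theta\,(\rho_{01,10}+\rho_{02,20})+\sin\theta\,(\rho_{12,00}-\rho_{21,00})\bigr].
 \label{S:ell}
\end{equation}
Rescaling $x_1,x_2$ and $y_1,y_2$ as in Eq.~\eqref{S:scaling} shows that Eq.~\eqref{eq:vectors} holds for some vectors iff $\ell_\theta(\rho;x,y)<0$ for some $x,y,\theta$.

Let $\rho'=(F\otimes G)\rho(F\otimes G)^\dagger$ have finite energy, and let $A_i,B_i$ be affine functions of the local quadratures. For Fock vectors $|\mathbf k\rangle$ of Alice and $|\mathbf l\rangle$ of Bob, put
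\begin{equation}
 x^{\mathbf k}=\bigl(F^\dagger|\mathbf k\rangle,F^\dagger A_1^\dagger|\mathbf k\rangle,F^\dagger A_2^\dagger|\mathbf k\rangle\bigr),\qquad
 y^{\mathbf l}=\bigl(G^\dagger|\mathbf l\rangle,G^\dagger B_1^\dagger|\mathbf l\rangle,G^\dagger B_2^\dagger|\mathbf l\rangle\bigr).
\end{equation}
Evaluating the traces of $A_i\rho'A_i^\dagger$, $B_i\rho'B_i^\dagger$, $B_i\rho'A_i^\dagger$ and $A_iB_j\rho'$ in the Fock basis gives
\begin{equation}
 \Tr(\rho'\,\Wop_\theta)=\sum_{\mathbf k,\mathbf l}\ell_\theta(\rho;x^{\mathbf k},y^{\mathbf l}).
 \label{S:expansion}
\end{equation}
The sums converge absolutely. Indeed, $|\rho'_{uv}|\leq(\rho'_{uu}+\rho'_{vv})/2$, each quadratic operator links a Fock vector to boundedly many others, and its matrix elements grow at most linearly with the photon number.

\subsection{Part (a)}
Suppose that local processing yields an entangled covariance matrix. By Theorem~1, some $\Wop_\theta$ has negative expectation in the output. It is then negative for some term of Eq.~\eqref{eq:processing} with finite energy. By Eq.~\eqref{S:expansion}, some $\ell_\theta(\rho;x,y)$ is negative.

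Conversely, let $\ell_\theta(\rho;x,y)<0$. Take $F$ as in Eq.~\eqref{eq:filter}, take $G$ likewise, and let $A_i=a_i$ and $B_i=b_i$ be the annihilation operators of the output modes. In Eq.~\eqref{S:expansion}, Alice's vacuum gives the triple $(x_0,\epsilon x_1,\epsilon x_2)$. Her one-photon states give $(\epsilon x_j,0,0)$, and all other Fock vectors give zero. The same holds for Bob. Hence
\begin{equation}
 \Tr(\rho'\,\Wop_\theta)=\epsilon^2\ell_\theta(\rho;x,y)+O(\epsilon^4),
\end{equation}
which is negative for small $\epsilon$. Rescaling $F$ and $G$ to contractions does not change the sign. Centering the operators can only lower the expectation, as noted after Eq.~\eqref{S:w}. By Theorem~1, the output covariance matrix is entangled.

\subsection{Part (b)}
If one side has a single mode, an entangled covariance matrix is not PPT, by Lemma~\ref{lem:odd}. If an output covariance matrix is not PPT, there are centered linear operators $A_1,B_2$ with $\langle A_1^\dagger A_1+B_2^\dagger B_2\rangle<2\Rea\langle A_1B_2\rangle$. Equation~\eqref{S:expansion}, with $\theta=\pi/2$ and $A_2=B_1=0$, then gives vectors with
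\begin{equation}
 \rho_{10,10}+\rho_{02,02}-2\Rea\rho_{12,00}<0 .
 \label{S:distillable}
\end{equation}
The left-hand side is the expectation of the partial transpose of $\rho$ in the vector $x_1\otimes\bar y_0-x_0\otimes\bar y_2$. Every vector of Schmidt rank two has this form. Thus Eq.~\eqref{S:distillable} can be satisfied iff $\rho$ is one-copy distillable. Finally, given Eq.~\eqref{S:distillable}, the filter of part (a) with $x_2=0$ and $y_1=0$ uses one mode per party. This closes the cycle of implications.

\subsection{Part (c)}
Suppose that $\rho^{\otimes k}$ is certifiable. We follow Ref.~\cite{WGC2006}. The parties prepare $n$ copies of the filtered state and center them. They mix corresponding modes in identical balanced interferometers and keep the symmetric output. If the filtered state has characteristic function $\chi$, the output has $\chi(\xi/\sqrt n)^n$. The quantum central limit theorem states that, for a centered state with finite second moments, this output converges in trace norm to the Gaussian state with the same covariance matrix \cite{CushenHudson1971,BDLR2021}. That Gaussian state is entangled.

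Conversely, an entangled Gaussian state is certifiable, so it satisfies Eq.~\eqref{eq:vectors} for some vectors. This condition is open in trace norm. Any sufficiently good approximation obtained from $\rho^{\otimes k}$ is therefore certifiable. Composing the two local processings shows that $\rho^{\otimes k}$ is certifiable. This proves Theorem~3.

\section{Proof of Theorem~4}

We show that $\ell_\theta(\tau;x,y)\geq0$ for all $x,y,\theta$, with $\tau$ unnormalized. This quantity is linear in $\Pi$, and $\Pi$ is a countable sum of positive rank-one operators. So we may take $\Pi=|\phi\rangle\langle\phi|$. By continuity, we may assume that $\phi$ has finite Schmidt rank $d$. Absorbing local operators on $C$ and $C'$ into $\rho$ and $\sigma$ cannot make them one-copy distillable. We may therefore take $C=C'=\mathbb C^d$ and $\phi=\sum_r|r,r\rangle$. Then
\begin{equation}
 \tau_{ij,kl}=\Tr(P_{ik}Q_{jl}),\qquad
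 P_{ik}=\langle x_i|\rho|x_k\rangle,\qquad
 Q_{jl}=\langle y_j|\sigma|y_l\rangle^\tr,
\end{equation}
where $P_{ik}=P_{ki}^\dagger$ and $Q_{jl}=Q_{lj}^\dagger$ are $d\times d$ matrices. For $i=1,2$,
\begin{equation}
 \begin{pmatrix}P_{00}&P_{0i}\\P_{i0}&P_{ii}\end{pmatrix}\geq0,\qquad
 \begin{pmatrix}P_{00}&P_{i0}\\P_{0i}&P_{ii}\end{pmatrix}\geq0 .
 \label{S:twoblocks}
\end{equation}
The first inequality follows from $\rho\geq0$. The second holds because $\rho$ is not one-copy distillable and every vector of $\mathbb C^2\otimes\mathbb C^d$ has Schmidt rank at most two. The matrices $Q$ satisfy the same pair of inequalities, since transposing each block exchanges the two conditions.

Add $\delta I$ to $P_{00}$ and $Q_{00}$. This preserves Eq.~\eqref{S:twoblocks}, and we let $\delta\downarrow0$ at the end. For invertible $T$, the congruences $P\mapsto TPT^\dagger$ and $Q\mapsto(T^\dagger)^{-1}QT^{-1}$ preserve Eq.~\eqref{S:twoblocks} and all traces $\Tr(P_{ik}Q_{jl})$. Use them first to make $P_{00}=I$, then to diagonalize $Q_{00}$, and then to rescale the basis vectors. This achieves
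\begin{equation}
 P_{00}=Q_{00}=\Lambda=\operatorname{diag}(\lambda_r)>0 .
\end{equation}
The Schur complements in Eq.~\eqref{S:twoblocks} give $P_{ii}\geq P_{i0}\Lambda^{-1}P_{0i}$ and $P_{ii}\geq P_{0i}\Lambda^{-1}P_{i0}$. Averaging the two bounds,
\begin{equation}
 \tau_{i0,i0}=\Tr(P_{ii}\Lambda)\geq
 \sum_{r,s}\frac12\Bigl(\frac{\lambda_r}{\lambda_s}+\frac{\lambda_s}{\lambda_r}\Bigr)|(P_{i0})_{rs}|^2
 \geq\|P_{i0}\|_2^2 .
\end{equation}
In the same way, $\tau_{0j,0j}\geq\|Q_{j0}\|_2^2$.

Expand $P_{i0}=\sum_\nu\alpha_i^\nu H_\nu$ and $Q_{j0}=\sum_\nu\beta_j^\nu H_\nu$ in an orthonormal basis of Hermitian matrices $H_\nu$. Then $\tau_{0j,i0}=\sum_\nu\bar\alpha_i^\nu\beta_j^\nu$ and $\tau_{ij,00}=\sum_\nu\alpha_i^\nu\beta_j^\nu$. Inserting these expressions into Eq.~\eqref{S:ell} gives
\begin{equation}
 \ell_\theta(\tau;x,y)\geq\sum_\nu w_\theta(\alpha^\nu,\beta^\nu)\geq0 .
\end{equation}
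By Theorem~3(a), $\tau$ is not certifiable. Finally, $\tau^{\otimes k}$ has the form \eqref{eq:swap} with links $\rho^{\otimes k}$ and $\sigma^{\otimes k}$. If $\rho$ and $\sigma$ are undistillable, neither of these links is one-copy distillable, and the same argument applies. This proves Theorem~4.

\end{document}
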